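# Limit Equilibria of No-regret Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the players of a finite game follow no-regret strategies and observe each other's realized actions. We ask on which Nash equilibria their behavior can settle. We show that regret matching is reversible in time up to a polynomial factor, and deduce that it cannot suppress its own sampling noise. Consequently, in every finite game, the mixed actions almost surely do not converge to a profile in which some player mixes actions that are not payoff-equivalent. In a generic game, regret matching either stops at a strict equilibrium or almost never plays an approximate equilibrium. The nonconvergence result extends to exponential weights and to conditional regret matching.

The obstruction is tied to the square-root rate of learning. For stochastic fictitious play with quadratic control costs and learning rate $t^{-\alpha}$, we determine all possible limits in almost every game. For $\alpha\le 1/2$ they are the strict equilibria. For $\alpha>1/2$ they also include an open class of mixed equilibria with supports of any size.

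*Keywords:* Regret matching, mixed equilibrium, time reversal, stochastic fictitious play, equilibrium selection

*JEL classification numbers:* C72, C73, D83

## 1 Introduction

When players learn by minimizing regret, do they ever come to behave as a Nash equilibrium prescribes? The basic theorem on the subject says only that the empirical distribution of past play approaches the Hannan set. Zapechelnyuk (2009) and Viossat and Zapechelnyuk (2013) sharpened it by relating average play to the best-response dynamic. But every Nash equilibrium is a rest point of that dynamic, so the relation rules out none of them. The last section of Zapechelnyuk (2009) asks which invariant sets actually attract play, and shows that strict equilibria do.

Mixed equilibria are the hard case. One expects sampling noise to keep the players from settling. However, they react to this noise much faster than it accumulates, and their reactions could in principle cancel it. Cheng, Sun and Feng (2026) construct, for competitive $2\times2$ games, strategies with optimal regret that depend only on the date and the opponent's action counts and do exactly that. In a general game there is no Lyapunov function to exclude such cancellation, and linearization does not help when the eigenvalues are imaginary.

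In this paper we show that the standard strategies cannot cancel the noise in any finite game. Our starting point is the observation behind Lemma 1 of Zapechelnyuk (2009), due to Hart and Mas-Colell (2001): playing an action does not change the cumulative regret for that action. It implies that a history of regret matching is almost as likely backward as forward. We deduce that empirical frequencies must fluctuate on the scale of independent sampling (Theorem 1). Our main result follows: with probability one, the mixed actions spend a vanishing share of logarithmic time near any essentially mixed profile (Theorem 2). The number of players and the payoffs are arbitrary, and different players may use different strategies.

We then show that the square-root rate is a true boundary (Theorem 3). Stochastic fictitious play with learning rate $t^{-\alpha}$ has no regret for every $\alpha\in(0,1)$. It learns no regular mixed equilibrium if $\alpha\le1/2$. With quadratic costs and $\alpha>1/2$, it converges with high probability from suitable initial states to exact mixed equilibria on open sets of games. One such game is the Rock-Paper-Scissors game that Zapechelnyuk (2009) uses to illustrate cycling.

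The closest impossibility results for sampled play concern $2\times2$ games and strategies that respond only to the opponent's frequencies (Muthukumar, Phade and Sahai, 2025; Cheng, Sun and Feng, 2026, Section 6). Regret matching is not such a strategy. In general games, mixed equilibria are not asymptotically stable under regularized learning (Flokas et al., 2020; Giannou, Vlatakis-Gkaragkounis and Mertikopoulos, 2021), and are not limits of a diffusion model of it (Cauvin, Legacci and Mertikopoulos, 2025). In these three papers the accumulated scores are not rescaled by a decreasing learning rate, which is why Theorem 3 does not contradict them. The spectral condition in Theorem 3 is familiar from smoothed best responses with a fixed noise level (Ellison and Fudenberg, 2000; Hofbauer and Hopkins, 2005; So and Ma, 2025).

Our method borrows two ideas from probability theory. One is to add a forward and a backward martingale so that the drift cancels (Lyons and Zheng, 1988). The other is that polynomial growth of the state space limits entropy production (Benjamini et al., 2015).

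We do not treat every potential-based strategy. Nor do we decide whether the average play of regret matching can converge to an unstable equilibrium while the mixed actions keep moving.

## 2 Preliminaries

Fix a finite game with players $i=1,\dots,n$, action sets $A^i$ and payoffs $u^i:A\to\mathbb R$, where $A=\prod_iA^i$. For a function $f$ on $A$ and $z\in\Delta(A)$, write $f(z)=\sum_az(a)f(a)$. We identify a profile of mixed actions with its product measure.

Play starts from an initial period $t_0\ge1$ and an initial state $z_{t_0}\in\Delta(A)$. At the end of period $t$, each player selects a mixed action $p^i_t$. The profile $a_{t+1}$ is drawn from $p_t=(p^i_t)_i$, and the empirical distribution is updated by
$$(t+1)z_{t+1}=tz_t+\mathbf 1_{a_{t+1}}.$$
A strategy is *frequency-based* if $p^i_t$ is a function of $(t,z_t)$.

Let $r^i_k(a)=u^i(k,a^{-i})-u^i(a)$. The cumulative payoff of action $k$ and the cumulative regret for it are
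$$U^i_t(k)=t\,u^i(k,z_t^{-i}),\qquad R^i_t(k)=t\,r^i_k(z_t).$$
The following frequency-based strategies are known to have no regret (Hart and Mas-Colell, 2000, 2001; Foster and Vohra, 1999; Cesa-Bianchi and Lugosi, 2006).

**Example 1.** The *$l_q$-norm strategy*, $2\le q<\infty$, takes $p^i_t(k)$ proportional to $w_t(k)=[R^i_t(k)]_+^{q-1}$. For $q=2$ this is *regret matching*. As in Zapechelnyuk (2009), some regret is assumed positive in period $t_0$.

**Example 2.** *Exponential weights* takes $p^i_t(k)$ proportional to $\exp(\lambda U^i_t(k)/\sqrt t)$, where $\lambda>0$.

**Example 3.** Let $d^i_{jk}(a)=\mathbf 1\{a^i=j\}\,r^i_k(a)$ and $D_t(j,k)=t\,d^i_{jk}(z_t)$. *Conditional regret matching*, in its eigenvector form, chooses $p^i_t$ to solve
$$\sum_jp^i_t(j)[D_t(j,m)]_+=p^i_t(m)\sum_j[D_t(m,j)]_+,\qquad m\in A^i.\tag{1}$$
Let $w_t(k)$ be the sum, over spanning trees of $A^i$ directed toward $k$, of the product of $[D_t(j,m)]_+$ over the edges $(j,m)$. By the Markov chain tree theorem, if the $w_t(k)$ are not all zero, then (1) has a unique solution and it is proportional to $w_t$. We assume that they are not all zero in period $t_0$.

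Denote by $\mathcal S$ the class of dynamics in which each player uses one of these strategies.

For a mixed profile $x^*$, let $B^i$ be the support of $x^{*i}$ and $B=\prod_iB^i$. Fix a reference action $k^i\in B^i$. We use the probabilities of the other actions in $B^i$ as coordinates on the face $\prod_i\Delta(B^i)$. Let $F(a)$ be the vector with components
$$u^i(k,a^{-i})-u^i(k^i,a^{-i}),\qquad k\in B^i\setminus\{k^i\},\quad i=1,\dots,n.$$
Let $J$ be the Jacobian of $x\mapsto F(x)$ on the face at $x^*$. Its diagonal blocks are zero.

An equilibrium $x^*$ is *regular* if all actions outside the supports are strictly inferior replies and $J$ is invertible. In almost every game there are finitely many equilibria and all are regular (Harsanyi, 1973). We call such games regular.

Throughout, $C$ denotes a nonrandom constant that may change from line to line, and a term $O(1)$ is bounded along almost every path. We use the martingale law of large numbers in the following form.

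**(M)** If the conditional variances of a martingale's increments up to $T$ sum to at most $C\Sigma_T$, where $\Sigma_T$ is nondecreasing, then the martingale is $o(\Sigma_T)+O(1)$ almost surely.

In particular, $p_t\to x$ implies $z_t\to x$ almost surely. Under no-regret strategies, the limit is then a Nash equilibrium.

## 3 Reversibility of No-regret Dynamics

The profile $a_t$ is drawn from $p_{t-1}$. An observer who knows $z_t$ and tries to retrace the history might draw it from $p_t$ instead. We measure the difference between these two descriptions.

**Definition 1** The *irreversibility* of play between periods $s$ and $T$ is
$$I_{s,T}=\sum_{t=s+1}^T\log\frac{p_{t-1}(a_t)}{p_t(a_t)}\ \in(-\infty,+\infty].$$

**Lemma 1** *Every dynamic in $\mathcal S$ is well defined in all periods, and there is a constant $K$ such that $I_{t_0,T}\le K\log T+O(1)$ almost surely.*

**Proof.** The irreversibility is a sum over players, so we bound each player's contribution.

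In Examples 1 and 3, $p^i_t(k)=w_t(k)/W^i_t$, where $W^i_t=\sum_kw_t(k)$. Playing $k$ does not change the weight of $k$. In Example 1 this is because $r^i_k(k,a^{-i})=0$. In Example 3 only the entries $D(k,\cdot)$ change, and a tree directed toward $k$ has no edge out of $k$. Thus
$$w_t(a^i_t)=w_{t-1}(a^i_t)>0.$$
Hence $W^i_t$ stays positive, and the contribution telescopes to $\log(W^i_T/W^i_{t_0})$. Finally, $W^i_T$ is bounded by a polynomial in $T$.

In Example 2, put $\eta_t=t^{-1/2}$ and $e_t=p^i_t(a^i_t)/p^i_{t-1}(a^i_t)-1$. The exponents change by at most $C\eta_t$ in period $t$, so $|e_t|\le C\eta_t$. Given the past and $a_t^{-i}$, the vector $p^i_t$ does not depend on $a^i_t$. The conditional mean of $e_t$ is therefore $\sum_kp^i_t(k)-1=0$. Using
$$\log(1+e)\ge e-e^2\qquad(|e|\le1/2)\tag{2}$$
and (M), we bound the contribution by $C\sum_{t\le T}\eta_t^2+O(1)$. □

If all players use regret matching, the proof gives an exact identity:
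$$\prod_iW^i_{t_0}\prod_{t=t_0+1}^Tp_{t-1}(a_t)=\prod_iW^i_T\prod_{t=t_0+1}^Tp_t(a_t).$$
The last product is the probability that regret matching in the game with payoffs $-u^i$, started from the regrets $R_T$, retraces the history.

The next inequality turns reversibility into a restriction on play.

**Proposition 1** *Let all players use frequency-based strategies. Fix $s\ge t_0$ and $\xi:A\to[-1,1]$. For $t\ge s$, let $\psi_t\in[-1/4,1/4]$ be a function of $(t,z_t)$. Then, almost surely,*
$$\sum_{t=s+1}^T(\psi_t-\psi_{t-1})\,\xi(a_t)\le 8\sum_{t=s}^T\psi_t^2+I_{s,T}+(|A|+1)\log T+O(1).\tag{3}$$

**Proof.** Condition on the history up to $s$, and put $m_t=\xi(p_t)$. For each state $z_t$,
$$\mu_t(a\mid z_t)=p_t(a)\bigl(1+\psi_t(\xi(a)-m_t)\bigr)$$
is a probability distribution on $A$. Let $\Lambda_T=\prod_{t=s+1}^T\mu_t(a_t\mid z_t)/p_{t-1}(a_t)$. Then $E\Lambda_T$ is the sum of $\prod_t\mu_t(a_t\mid z_t)$ over continuations of positive probability.

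Group the continuations by their final state $z_T$. Given $z_T$, the state $z_t$ is determined by $a_{t+1},\dots,a_T$. Summing over $a_{s+1}$, then over $a_{s+2}$, and so on, shows that each group contributes at most one. The state $z_T$ is determined by the action counts, so there are at most $T^{|A|-1}$ groups. Hence $E\Lambda_T\le T^{|A|-1}$.

By Markov's inequality and the Borel–Cantelli lemma, $\Lambda_T\le T^{|A|+1}$ for all large $T$. Taking logarithms and using (2),
$$\sum_{t=s+1}^T\psi_t\bigl(\xi(a_t)-m_t\bigr)\le4\sum_{t=s}^T\psi_t^2+I_{s,T}+(|A|+1)\log T+O(1).$$

Next, $\prod_{t=s+1}^T\bigl(1-\psi_{t-1}(\xi(a_t)-m_{t-1})\bigr)$ is a nonnegative martingale, so it is almost surely bounded. By (2) again,
$$-\sum_{t=s+1}^T\psi_{t-1}\bigl(\xi(a_t)-m_{t-1}\bigr)\le4\sum_{t=s}^T\psi_t^2+O(1).$$
Add the two inequalities. The terms $\psi_tm_t-\psi_{t-1}m_{t-1}$ telescope to a bounded quantity, which gives (3). □

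The expected motion $m_t$ has disappeared from (3). This is why we shall need no information about the orbits of the underlying deterministic dynamic.

## 4 Nonconvergence to Mixed Equilibria

We measure a set $E$ of periods by its upper logarithmic density,
$$\bar d(E)=\limsup_{T\to\infty}\frac1{\log T}\sum_{t\in E,\ t\le T}\frac1t.$$
A set that contains all large periods has density one. Write $\xi^2(p)=\sum_ap(a)\xi(a)^2$.

**Theorem 1** *Consider a dynamic in $\mathcal S$ in any finite game. For every $\xi:A\to[-1,1]$, $b\in\mathbb R$ and $\varepsilon>0$, almost surely*
$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac{\xi^2(p_t)}t\,\mathbf 1\bigl\{|\sqrt t\,\xi(z_t)-b|\le\varepsilon\bigr\}\le2(K+|A|+9)\,\varepsilon.$$

The bound has the same order in $\varepsilon$ as for independent draws. Taking $\xi=\mathbf 1_a-z^*(a)$ with $0<z^*(a)<1$, we obtain a limit on the speed of average play.

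**Corollary 1** *If $z^*\in\Delta(A)$ is not a point mass, then almost surely*
$$\bar d\{t:|z_t-z^*|\le\varepsilon/\sqrt t\}\le C\varepsilon,$$
*where $C$ does not depend on $\varepsilon$.*

We now turn to period-by-period behavior. Given a profile $x$ with support $B$, call two actions of player $i$ *equivalent* if they give her the same payoff against every profile in $B^{-i}$.

**Definition 2** A profile $x$ is *essentially mixed* if some player $i$ has two actions $k,l\in B^i$ that are not equivalent. If this player uses conditional regret matching, we also require that $k$ be equivalent to no other action in $A^i$.

Every regular equilibrium that is not pure is essentially mixed. Indeed, two equivalent actions in $B^i$ would make the rows of $J$ dependent, and actions outside $B^i$ are strictly inferior.

Our main result is the following.

**Theorem 2** *Consider a dynamic in $\mathcal S$ in any finite game. With probability one, for every essentially mixed profile $x$ there is a constant $C_x$ such that*
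$$\bar d\{t:|p_t-x|\le\varepsilon\}\le C_x\,\varepsilon^{2/3}\qquad\text{for all }\varepsilon>0.$$
*In particular, the event that $p_t$ converges to some essentially mixed profile has probability zero.*

Some qualification of "mixed" is necessary, since regret matching can split its probability forever between two copies of an action. For regular games we obtain a dichotomy.

**Corollary 2** *In a regular game, let every player use an $l_q$-norm strategy. With probability one, either*

*(i) from some period on, $p_t$ equals a fixed strict Nash equilibrium; or*

*(ii) $\bar d\{t:p_t\text{ is an }\varepsilon\text{-equilibrium}\}\to0$ as $\varepsilon\to0$.*

The proofs are given in the next section.

## 5 Proof of the Main Result

We first derive Theorem 1 from Proposition 1. We then show that regrets are of order at most $\sqrt t$ most of the time. Given this, a nearly constant mixed action confines some linear function of $z_t$ to a narrow window, and Theorem 1 applies.

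Let $\chi(y)=\max\{-1,\min\{1,y\}\}$.

**Proof of Theorem 1.** Put $S_t=t\,\xi(z_t)$, so that $S_{t+1}-S_t=\xi(a_{t+1})$. Apply Proposition 1 with $s\ge\max\{t_0,16,\varepsilon^{-2}\}$ and $\psi_t=\psi(t,S_t)$, where
$$\psi(t,S)=\frac1{\sqrt t}\,\chi\Bigl(\frac{S/\sqrt t-b}{2\varepsilon}\Bigr).$$
Uniformly in $S$, we have $|\psi(t+1,S)-\psi(t,S)|\le Ct^{-3/2}$, because $\chi$ varies only where $S/\sqrt t$ is bounded. These errors are summable. Up to $O(1)$, the left side of (3) is therefore
$$\sum_{t=s}^{T-1}\bigl[\psi(t,S_{t+1})-\psi(t,S_t)\bigr]\xi(a_{t+1}).$$
Every term is nonnegative, since $\psi$ is nondecreasing in $S$. If $|S_t/\sqrt t-b|\le\varepsilon$, both arguments lie in the linear range of $\chi$, and the term equals $\xi(a_{t+1})^2/(2\varepsilon t)$. By (M), replacing $\xi(a_{t+1})^2$ by $\xi^2(p_t)$ in these terms changes their sum by $O(1)$.

By Lemma 1, the right side of (3) is at most $(K+|A|+9)\log T+O(1)$. □

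Fix a player $i$ and suppress her index in the regrets. Define $c_t=\|[R_t]_+\|_q$ in Example 1, $c_t=\sqrt t$ in Example 2, and $c_t=\|[D_t]_+\|_2$ in Example 3, with $D_t$ viewed as a vector.

**Lemma 2** *Almost surely, $\bar d\{t:c_t>L\sqrt t\}\le C/L^2$ for all $L>0$.*

**Proof.** It suffices to show that $\Sigma_T=\sum_{t\le T}c_t^2/t^2$ is at most $C\log T+O(1)$. This is clear in Example 2.

For $q\ge2$, the function $P=\|[\,\cdot\,]_+\|_q^2$ satisfies
$$P(R+r)\le P(R)+\nabla P(R)\cdot r+(q-1)\|r\|_q^2$$
(Cesa-Bianchi and Lugosi, 2006, Section 2.1). In Examples 1 and 3 the gradient is orthogonal to the expected regret increment, by the definition of $p^i_t$ and by (1), respectively. Hence
$$c_t^2-c_{t-1}^2\le X_t+C,$$
where $X_t$ is a martingale difference with $|X_t|\le Cc_{t-1}$. Dividing by $t$ and summing by parts gives
$$\tfrac12\Sigma_T\le\sum_{t\le T}X_t/t+C\log T+O(1).$$
By (M), the sum on the right is $o(\Sigma_T)+O(1)$. □

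**Proof of Theorem 2.** We work on the event where Lemma 2 holds and Theorem 1 holds for all rational $b$ and $\varepsilon$ and all rational linear combinations $\xi$ of the functions $r^i_k,d^i_{jk}$ with $|\xi|\le1$. This event has probability one and does not depend on $x$.

Let $x$ be essentially mixed, with $i,k,l$ as in Definition 2. Constants may now depend on $x$. We exhibit finitely many pairs $(\xi,b)$, each with $\xi\not\equiv0$ on $B$, such that for small $\varepsilon$ the inequality $|p_t-x|\le\varepsilon$ implies
$$|t\,\xi(z_t)-b\sqrt t|\le C\varepsilon c_t\tag{4}$$
for at least one pair.

*Example 1.* Put $\rho=(x^i(k)/x^i(l))^{1/(q-1)}$, $\xi=r_k-\rho r_l$ and $b=0$. Both regrets lie in $(0,c_t]$, and their ratio is within $C\varepsilon$ of $\rho$. This gives (4). Also $\xi(k,a^{-i})=-\rho\,r_l(k,a^{-i})$, which is nonzero for some $a^{-i}\in B^{-i}$.

*Example 2.* Take $\xi=r_k-r_l$ and $b=\lambda^{-1}\log(x^i(k)/x^i(l))$. Then (4) follows from $\lambda\sqrt t\,\xi(z_t)=\log(p^i_t(k)/p^i_t(l))$.

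*Example 3.* Let $E$ be the set of pairs at which $D_t$ is positive. Since $w_t(l)>0$, it contains an edge $(k,m)$. Take $b=0$ and
$$\xi=\sum_{j:(j,m)\in E}x^i(j)\,d_{jm}-x^i(m)\sum_{j:(m,j)\in E}d_{mj}.$$
Then (1) gives (4). Also $\xi(k,a^{-i})=x^i(k)\,r_m(k,a^{-i})$, which is not identically zero on $B^{-i}$. There are finitely many choices of $(E,m)$.

In each case, (4) remains valid with a larger $C$ if $\rho$, $b$ or the $x^i(j)$ are replaced by rationals within $\varepsilon$ of them. For small $\varepsilon$, the resulting functions $\xi$ are uniformly bounded, and $\xi^2(p_t)$ is bounded away from zero when $|p_t-x|\le\varepsilon$. Apply Theorem 1, after rescaling $\xi$, to the periods with $c_t\le L\sqrt t$, and apply Lemma 2 to the others. This yields
$$\bar d\{t:|p_t-x|\le\varepsilon\}\le C\varepsilon L+C/L^2.$$
Take $L=\varepsilon^{-1/3}$. Enlarging the constant covers the remaining values of $\varepsilon$. □

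**Proof of Corollary 2.** As $\varepsilon\to0$, the $\varepsilon$-equilibria approach the finite set of equilibria. Theorem 2 handles those that are not pure. It remains to show that, outside case (i), some neighborhood of each strict equilibrium $a^*$ is visited only finitely often. By Lévy's zero-one law, it suffices to bound the conditional probability of (i) away from zero on that neighborhood.

For small $\theta>0$, consider the states in which
$$R^i_t(k)-\theta R^i_t(a^{*i})\le0\qquad\text{for all }i\text{ and }k\ne a^{*i}.\tag{5}$$
These are exactly the states in which $p_t$ lies in a certain small neighborhood of $a^*$. On this neighborhood, $r^i_k$ and $r^i_k-\theta r^i_{a^{*i}}$ are at most $-\gamma$ for some $\gamma>0$.

Playing $a^*$ preserves (5). So for any fixed $L$, with probability bounded away from zero, $a^*$ is played $L$ times in a row. The left sides of (5) are then at most $-\gamma L$. They have bounded increments, with conditional mean at most $-\gamma$ while (5) holds. For large $L$, Azuma's inequality shows that (5) then holds forever with probability at least $1/2$. On that event, (M) gives $R^i_t(k)\to-\infty$ for all $k\ne a^{*i}$, which is case (i). □

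## 6 Stochastic Fictitious Play

The strategies in $\mathcal S$ respond to fluctuations of order $\sqrt t$ in cumulative payoffs. We now vary this scale. Fix $\alpha\in(0,1)$, put $\eta_t=t^{-\alpha}$, and let
$$p^i_t=\arg\max_{x\in\Delta(A^i)}\bigl\{\eta_t\,x\cdot U^i_t-v^i(x)\bigr\}.\tag{6}$$
Each control cost $v^i$ is either a strictly convex *quadratic* function on the simplex, or *entropic*, that is, a positive multiple of $\sum_kx(k)\log x(k)$. Entropic costs give the logit rule with noise level proportional to $t^{\alpha-1}$. These strategies have no regret, with expected cumulative regret $O(T^{\max\{\alpha,1-\alpha\}})$ (Kwon and Mertikopoulos, 2017; see also Benaïm and Faure, 2013).

Let $x^*$ be a regular equilibrium. Let $H_i$ be the inverse Hessian of $v^i$ on $\Delta(B^i)$ at $x^{*i}$. Let $H$ be the block diagonal matrix with these blocks, and put $M=JH$.

**Definition 3** The equilibrium $x^*$ is *learnable* by (6) if $\Pr(p_t\to x^*)>0$ for some initial condition. It is *elliptic* if exactly two players mix and the eigenvalues of $M$ are distinct and purely imaginary.

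If the mixing players are 1 and 2, ellipticity means that $J_{12}H_2J_{21}H_1$ has distinct negative eigenvalues. This property survives all small changes of payoffs.

**Theorem 3** *Let $x^*$ be a regular equilibrium that is not pure.*

*(a) If $\alpha\le1/2$, then $x^*$ is not learnable.*

*(b) If $M$ has an eigenvalue with nonzero real part, then $x^*$ is not learnable.*

*(c) Let $x^*$ be elliptic and $\alpha>1/2$. If a mixing player has an entropic cost, assume $\alpha>3/4$. Then $x^*$ is learnable, with probability arbitrarily close to one for suitable initial conditions. If all costs are entropic, the probability is positive for every initial condition.*

**Proof.** We first reduce the problem to the face of $x^*$, and then prove the three parts.

*Step 1: Reduction to the face.* Put $Y_t=tF(z_t)$ and $y_t=\eta_tY_t$. Let $Q(y_t)$ be the profile obtained by maximizing in (6) over $\Delta(B^i)$ only. On the relative interior of the face, the inverse of $Q$ is the gradient of the costs. So $Q$ is smooth near $y^*=Q^{-1}(x^*)$, with $DQ(y^*)=H$.

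Call the frequency-based dynamic $p_t=Q(y_t)$ the *face process*. With $G=F\circ Q$, it satisfies
$$Y_{t+1}=Y_t+G(y_t)+\zeta_{t+1},\qquad G(y^*)=0,\quad DG(y^*)=M,\tag{7}$$
where $\zeta_{t+1}$ is a bounded martingale difference. Its covariance at $y^*$ is nonsingular. Indeed, if $\ell\cdot F$ were constant on $B$, then $\ell^\top J=0$.

Choose $g>0$ such that, near $x^*$, every action outside $B^i$ earns at least $2g$ less than $k^i$. Call a state *separated* if $U^i_t(k^i)-U^i_t(l)\ge gt$ for all $i$ and $l\notin B^i$. In a separated state with $t$ large, (6) gives
$$p_t(a)=(1-\theta_t)\,Q(y_t)(a)\quad\text{for }a\in B,\qquad 0\le\theta_t\le t^{-2}.\tag{8}$$
This is because a quadratic cost puts no weight outside $B^i$ in such a state. An entropic cost puts weight at most $C\exp(-t^{1-\alpha}/C)$ there and preserves the ratios within $B^i$.

If $p_t\to x^*$, then almost surely, from some period on, all states are separated and all profiles lie in $B$. Moreover, $y_t\to y^*$. By (8), the law of such continuations is dominated by the law of the face process. Thus for (a) and (b) it suffices to show that $\Pr(y_t\to y^*)=0$ for the face process, from every initial condition.

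*Step 2: Proof of (a).* Let $O$ be a small ball around $y^*$. Fix a large $s$, and consider the event that $y_t\in O$ for all $t\ge s$ and $y_t\to y^*$. Put $\Sigma_T=\sum_{t=s}^T\eta_t^2$. Since $\alpha\le1/2$, we have $\Sigma_T\ge\log T-C$.

While $y_{t-1}\in O$, the probabilities of actions in $B^i$ are bounded below and change by at most $C\eta_t$. Also $p^i_t$ does not depend on $a^i_t$. The second part of the proof of Lemma 1, with $e_t$ multiplied by $\mathbf 1\{y_{t-1}\in O\}$, gives $I_{s,T}\le C\Sigma_T+O(1)$ on our event.

Let $\xi=cF_1$ be the first component of $F$, scaled by $c>0$ so that $|\xi|\le1$. Then $\sigma^2=\xi^2(x^*)>0$. Apply Proposition 1 with
$$\psi_t=\eta_t\,\chi\bigl(c(y_{t,1}-y^*_1)/\varepsilon\bigr).$$
On our event, for large $t$,
$$\psi_t-\psi_{t-1}=\eta_t^2\,\xi(a_t)/\varepsilon+O(\eta_t/t).$$
By (M), the left side of (3) is $(\sigma^2/\varepsilon+o(1))\Sigma_T$. The right side is at most $C\Sigma_T+O(1)$, with $C$ independent of $\varepsilon$. For small $\varepsilon$ these are incompatible, so the event is null.

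*Step 3: Proof of (b).* This is a statement in the spirit of Pemantle (1990). Since the rescaling by $\eta_t$ introduces a bias, we give a direct proof.

As $\operatorname{tr}M=0$, some eigenvalue has positive real part. Take $\gamma>0$ smaller than all positive real parts. Apply Lyapunov's theorem to the unstable and stable subspaces of $M-\gamma I$. It gives positive definite forms $V_+$ and $V_-$ of the two components such that, for every $\kappa>0$ and $V=V_+-\kappa V_-$, the form $\nabla V(y)\cdot My-2\gamma V(y)$ is positive definite. For small $\kappa$, the mean of $V(\zeta)$ at $y^*$ is positive. Hence there are $\delta>0$ and a ball $O$ around $y^*$ such that, for $y,y'\in O$,
$$\nabla V(y-y')\cdot\bigl(G(y)-G(y')\bigr)\ge2\gamma V(y-y')+2\delta|y-y'|^2,\qquad E[V(\zeta_{t+1})\mid y_t=y]\ge\delta.$$

Run two independent copies $Y,Y'$ of the face process from the same state in a late period $s$. Put
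$$\Delta_t=Y_t-Y'_t,\qquad\omega_t=\eta_tV(\Delta_t),\qquad X_{t+1}=\omega_{t+1}-(1+2\gamma\eta_t)\omega_t.$$
While $y_t,y'_t\in O$, the quantity $\eta_t|\Delta_t|$ is bounded, and (7) gives
$$E_tV(\Delta_{t+1})\ge(1+2\gamma\eta_t)V(\Delta_t)+(2\delta\eta_t-C\eta_t^2)|\Delta_t|^2+2\delta.$$
Moreover, $\Delta_t$ has bounded increments and $\eta_{t+1}/\eta_t=1+o(\eta_t)$. With the bounded quantity $h_t=\eta_t+\eta_t^2|\Delta_t|^2$, it follows that
$$E_tX_{t+1}\ge\delta h_t,\qquad X_{t+1}^2\le Ch_t.$$

Let $\pi_t=\prod_{\tau=s}^{t-1}(1+2\gamma\eta_\tau)\ge1$. For a small $\theta>0$ independent of $s$, a second-order expansion gives
$$E_t\exp(-\theta X_{t+1}/\pi_{t+1})\le1-\frac{\theta\delta\eta_t}{2\pi_{t+1}}.$$
Therefore
$$\exp\Bigl(-\frac{\theta\omega_t}{\pi_t}+\frac{\theta\delta}2\sum_{\tau=s}^{t-1}\frac{\eta_\tau}{\pi_{\tau+1}}\Bigr),$$
stopped when a copy leaves $O$, is a supermartingale starting at one.

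If neither copy leaves, then $|\omega_t|\le C/\eta_t$, while $\pi_t$ grows faster than any power of $t$. The sum in the exponent telescopes, with limit $1/(2\gamma)$. The supermartingale then tends to $e^{\theta\delta/(4\gamma)}$. So both copies stay in $O$ with probability at most $e^{-\theta\delta/(4\gamma)}$, and one copy stays with probability at most the square root of this number. The bound is less than one, uniformly in $s$ and the state. By Lévy's zero-one law, $y_t$ is almost surely outside $O$ infinitely often.

*Step 4: Proof of (c).* We first construct an approximate solution of (7) without noise. Fix $m$ with $(m+1)(1-\alpha)\ge1$. There is a polynomial $\phi(\nu)=y^*+\sum_{j=1}^mb_j\nu^j$ such that
$$G(\phi(\nu))=\alpha\nu\phi(\nu)-(1-\alpha)\nu^2\phi'(\nu)+O(\nu^{m+1}).$$
Indeed, comparing coefficients of $\nu^j$ expresses $Mb_j$ through earlier coefficients, and $M$ is invertible. Put $\bar y_t=\phi(t^{\alpha-1})$ and $\bar Y_t=t^\alpha\bar y_t$. Then
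$$\bar Y_{t+1}-\bar Y_t=G(\bar y_t)+O(1/t).$$
With $Z_t=Y_t-\bar Y_t$ and $M_t=DG(\bar y_t)$, we have, while $y_t$ is near $y^*$,
$$Z_{t+1}=(I+\eta_tM_t)Z_t+\zeta_{t+1}+e_t,\qquad|e_t|\le C\bigl(t^{-1}+\eta_t^2|Z_t|^2\bigr).\tag{9}$$
If both mixing players have quadratic costs, then $G$ is affine near $y^*$, and the second term in the bound is absent.

With two mixing players, $DG(y)$ has only two off-diagonal blocks. Its spectrum is therefore symmetric about the imaginary axis. Simple imaginary eigenvalues thus remain imaginary for $y$ near $y^*$, and the eigenbasis can be chosen to depend smoothly on $y$. In that basis, $I+\eta_tM_t$ has norm at most $1+C\eta_t^2$. The change of basis from $t$ to $t+1$ has norm at most $1+C|\bar y_{t+1}-\bar y_t|$. Both errors are summable, the first because $\alpha>1/2$. So all products of consecutive matrices $I+\eta_tM_t$ are uniformly bounded. These products are nonrandom.

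Choose $\beta\in(1/2,\alpha)$, with $\beta<2\alpha-1$ in the entropic case. For large $t_0$, the inverse function theorem gives a profile $x$ on the face, close to $x^*$, with $F(x)=\bar Y_{t_0}/t_0$. Start from any state with $|z_{t_0}-x|\le t_0^{-1/2}$, so that $|Z_{t_0}|\le C\sqrt{t_0}$.

Solve (9) by variation of constants. By Azuma's inequality and a union bound over $t$, the contribution of the noise is at most $t^\beta/2$ for all $t\ge t_0$, with probability tending to one as $t_0\to\infty$. If $|Z_\tau|\le\tau^\beta$ for all $\tau<t$, the other contributions are at most
$$C\bigl(\sqrt{t_0}+\log t+t^{1+2\beta-2\alpha}\bigr),$$
where the last term occurs only in the entropic case. This is at most $t^\beta/2$ when $t_0$ is large. By induction, $|Z_t|\le t^\beta$ for all $t$. Hence
$$|y_t-y^*|\le C\bigl(t^{\alpha-1}+t^{\beta-\alpha}\bigr)\to0.$$

On this event, the gaps $U^i_t(k^i)-U^i_t(l)$, $l\notin B^i$, start at $2gt_0$ or more and have conditional mean increments of at least $2g$. By Azuma's inequality, with probability tending to one all states are also separated. By (8), passing from the face process to (6) multiplies the probability of these paths by at least $\prod_{t\ge t_0}(1-t^{-2})$, which tends to one.

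Finally, if all costs are entropic, every finite history has positive probability. A starting state of the above kind is then reached with positive probability from any initial condition. □

The separation argument at the end of Step 4 also shows that strict equilibria are learnable for every $\alpha$. In almost every game, this completes the list.

**Corollary 3** *Fix the costs. In almost every game, the learnable equilibria are*

*(i) exactly the strict ones, if $\alpha\le1/2$;*

*(ii) exactly the strict and the elliptic ones, if $\alpha>3/4$, or if $\alpha>1/2$ and all costs are quadratic.*

*For every $m\ge2$, the $m\times m$ games with a completely mixed elliptic equilibrium form a nonempty open set.*

**Proof.** Fix a face. The pairs $(u,x)$ with $x$ in its relative interior and $F(x)=0$ form a vector bundle, whose dimension equals that of the space of games.

For fixed $x$, the linear map $u\mapsto M$ sends the fibre onto all matrices with zero diagonal blocks. To realize a given $J$, use payoffs whose multilinear extension to the face is $u^i(\tilde x)=\sum_{j\ne i}\tilde x^i\cdot J_{ij}(\tilde x^j-x^j)$. In particular, with two mixing players and equal supports, $J_{12}H_2J_{21}H_1$ can be any diagonal matrix with distinct negative entries. This proves the last claim.

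For two mixing players, regularity forces equal supports, and the discriminant of the characteristic polynomial of $M$ is then a nonzero polynomial on the fibre. For three or more, so is $\operatorname{tr}M^3$. By Fubini's theorem, the zero sets are null in the bundle, and so are their smooth projections to the space of games.

A real matrix with purely imaginary spectrum has $\operatorname{tr}M^3=0$. Thus, in almost every game, each equilibrium is strict, elliptic, or covered by Theorem 3(b). □

For entropic costs, we leave the range $1/2<\alpha\le3/4$ open.

## 7 Learnable Equilibria of Two-player Games

Ellipticity depends on the costs. Which equilibria are learnable for some choice of them? The answer involves the *index*, the sign of $\det(-J)$. Index $+1$ is known to characterize sustainable equilibria (Govindan, Laraki and Pahl, 2023). Following a proposal of Hofbauer, Du (2026) shows that it also characterizes stability under some myopic adjustment dynamic in generic symmetric games.

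**Proposition 2** *Let $\alpha>1/2$, and let $x^*$ be a regular equilibrium of a two-player game that is not pure. It is learnable for some costs if and only if it has index $+1$ and $J_{21}$ is not a positive multiple of $J_{12}^\top$.*

The exception is the case where the game restricted to the supports is a weighted potential game.

**Proof.** If the index is $-1$, then $\det(\lambda I-M)$ is negative at $\lambda=0$, so $M$ has a positive eigenvalue. If $J_{21}$ is a positive multiple of $J_{12}^\top$, then $J_{12}H_2J_{21}H_1$ is a product of two positive definite matrices, so $M$ has nonzero real eigenvalues. In both cases Theorem 3(b) applies.

Conversely, view $P=J_{12}$ and $P'=-J_{21}^\top$ as bilinear forms on $\mathbb R^m\times\mathbb R^m$. They satisfy
$$\det P\,\det P'>0,\qquad P'\text{ is not a negative multiple of }P.\tag{10}$$
We claim that for $m\ge2$ their restrictions to some pair of hyperplanes $\ell^\perp\times\ell'^\perp$ again satisfy (10).

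By Cramer's rule, the determinant condition holds when $(\ell'\cdot P^{-1}\ell)(\ell'\cdot P'^{-1}\ell)>0$. Such pairs form a nonempty open set. Otherwise every $\ell\neq0$ would be an eigenvector of $P'P^{-1}$ with a negative eigenvalue, contrary to (10). The second condition is then automatic if $m=2$ or if $P'$ is a positive multiple of $P$. In the remaining case, the linear independence of $P$ and $P'$ is witnessed by two pairs of vectors, and these fit in a pair of hyperplanes. Independence of the restrictions therefore holds on a nonempty Zariski open set, which is dense. This proves the claim.

By induction, there are invertible matrices $S_1,S_2$ such that corresponding leading principal minors of $\tilde P=S_1^\top PS_2$ and $\tilde P'=S_1^\top P'S_2$ have positive product. We now use the scaling idea of Fisher and Fuller (1958). Put $D=\operatorname{diag}(1,\delta,\dots,\delta^{m-1})$ and $H_i=S_iDS_i^\top$. Then $-J_{12}H_2J_{21}H_1$ is similar to $\tilde PD\tilde P'^\top D$.

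By the Cauchy–Binet formula, the principal minors of order $j$ of this matrix sum to $\delta^{j(j-1)}(\kappa_j+o(1))$ as $\delta\to0$, with $\kappa_j>0$. At $\lambda=\delta^{2j-1}$, $j=0,\dots,m$, the term of the characteristic polynomial that contains these minors dominates. The polynomial therefore alternates in sign at these points, and has $m$ distinct positive roots. So $x^*$ is elliptic for quadratic costs with Hessians $H_i^{-1}$ on the face, and Theorem 3(c) applies. □

We close with the Rock-Paper-Scissors game of Zapechelnyuk (2009), in which the best-response dynamic has a periodic orbit (Fig. 1).

| | R | P | S |
|---|---|---|---|
| **R** | 0, 0 | 1, −2 | −2, 1 |
| **P** | −2, 1 | 0, 0 | 1, −2 |
| **S** | 1, −2 | −2, 1 | 0, 0 |

Fig. 1: A modified Rock-Paper-Scissors game

Take S as the reference action, and let the costs be $v^1=\frac14x(R)^2+\frac12x(P)^2$ and $v^2=\frac12x(R)^2+\frac14x(P)^2$. At the uniform equilibrium,
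$$J_{12}=J_{21}=\begin{pmatrix}1&5\\-4&1\end{pmatrix},\qquad J_{12}H_2J_{21}H_1=\begin{pmatrix}-78&15\\-24&-18\end{pmatrix}.$$
The last matrix has eigenvalues $-48\pm\sqrt{540}$, so the equilibrium is elliptic. In this game and in all nearby games, regret matching almost never plays close to the completely mixed equilibrium. Stochastic fictitious play with these costs can learn it if and only if $\alpha>1/2$.

## References

Benaïm, M. and M. Faure (2013). Consistency of vanishingly smooth fictitious play. *Mathematics of Operations Research 38*, 437–450.

Benjamini, I., H. Duminil-Copin, G. Kozma, and A. Yadin (2015). Disorder, entropy and harmonic functions. *Annals of Probability 43*, 2332–2373.

Cauvin, P.-L., D. Legacci, and P. Mertikopoulos (2025). The impact of uncertainty on regularized learning in games. *International Conference on Machine Learning*.

Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, Learning, and Games.* Cambridge University Press.

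Cheng, Y., J. Sun, and B. Feng (2026). Last-iterate convergence with optimal regret from action counts alone. arXiv:2612.22793.

Du, S. (2026). A note on learnable Nash equilibrium. arXiv:2606.22701.

Ellison, G. and D. Fudenberg (2000). Learning purified mixed equilibria. *Journal of Economic Theory 90*, 84–115.

Fisher, M. E. and A. T. Fuller (1958). On the stabilization of matrices and the convergence of linear iterative processes. *Proceedings of the Cambridge Philosophical Society 54*, 417–425.

Flokas, L., E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, and G. Piliouras (2020). No-regret learning and mixed Nash equilibria: They do not mix. arXiv:2010.09514.

Foster, D. and R. Vohra (1999). Regret in the on-line decision problem. *Games and Economic Behavior 29*, 7–35.

Giannou, A., E.-V. Vlatakis-Gkaragkounis, and P. Mertikopoulos (2021). Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information. arXiv:2101.04667.

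Govindan, S., R. Laraki, and L. Pahl (2023). On sustainable equilibria. *Journal of Economic Theory 213*, 105736.

Harsanyi, J. C. (1973). Oddness of the number of equilibrium points: A new proof. *International Journal of Game Theory 2*, 235–250.

Hart, S. and A. Mas-Colell (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica 68*, 1127–1150.

Hart, S. and A. Mas-Colell (2001). A general class of adaptive strategies. *Journal of Economic Theory 98*, 26–54.

Hofbauer, J. and E. Hopkins (2005). Learning in perturbed asymmetric games. *Games and Economic Behavior 52*, 133–152.

Kwon, J. and P. Mertikopoulos (2017). A continuous-time approach to online optimization. *Journal of Dynamics and Games 4*, 125–148.

Lyons, T. J. and W. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque 157–158*, 249–271.

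Muthukumar, V., S. Phade, and A. Sahai (2025). On the impossibility of convergence of mixed strategies with optimal no-regret learning. *Mathematics of Operations Research 50*, 2794–2833.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability 18*, 698–712.

So, G. and Y.-A. Ma (2025). Learnable mixed Nash equilibria are collectively rational. arXiv:2510.14907.

Viossat, Y. and A. Zapechelnyuk (2013). No-regret dynamics and fictitious play. *Journal of Economic Theory 148*, 825–842.

Zapechelnyuk, A. (2009). Limit behavior of no-regret dynamics. Working paper, University of Bonn and KSE-KEI.
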